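\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\EE}{\mathbb{E}}

\title{Social Learning with Free Riders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Communities move in sequence and guess which of two equally likely states holds. The members of a community share a signal, and any of them can pay to observe earlier actions on behalf of all. Communities have more than one member with positive probability. I study equilibria in which each community takes the action it considers more likely to be correct. When neighborhoods are drawn independently, at any positive cost and in every symmetric equilibrium of this kind, observation reveals the state in the limit if and only if neighborhood sizes diverge in probability. Private beliefs may be bounded, and nothing else about the network matters. The limit probability of a mistake then has a closed form that vanishes with the cost. On the same networks, exact asymptotic learning is attainable at some fixed positive cost, in a possibly asymmetric equilibrium, if and only if private beliefs are \emph{bounded}. The formula and this criterion also hold when agents choose whom to observe and their capacity diverges. The proofs rest on an amplification principle: when predecessors occasionally act on their signals alone, a large set of their actions is more accurate than the observations behind it, however the actions are correlated.
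\end{abstract}

\section{Introduction}

The theory of social learning asks which patterns of observation allow a society to discover the truth. For individuals with unbounded private beliefs and independent neighborhoods, Acemoglu et al.\ \cite{ADLO} give a complete answer: late agents must observe late predecessors. With bounded private beliefs there is no comparable answer. Agents who see the whole history herd \cite{BHW,Banerjee,SS}, and the known positive results require particular networks, often ones in which somebody sees everything that her neighbors have seen.

Song \cite{Song} proposes that groups may learn where individuals cannot. In his model each period belongs to a community whose members share their information and prefer to act alike. With bounded beliefs, he constructs equilibria in which the probability of a correct action is close to one. These equilibria need strong coordination motives, because communities must sometimes take an action they believe to be almost certainly wrong. His own selection criterion, risk dominance, rules them out in favor of \emph{truth-seeking} actions. His theorem for exogenous networks also assumes complete observations, so that an observer can reconstruct what her neighbors knew. It remains to ask whether groups learn when they always act on their best judgment, and on which networks.

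In this paper I answer both questions for symmetric equilibria with costly observation. Consider two partners who must choose a supplier. Either can spend an afternoon finding out what other firms chose, and both benefit if one does. Each would like the other to go. In the symmetric equilibrium, sometimes neither goes, and the firm acts on its own information. This happens at every signal and however small the cost. A single owner with bounded beliefs would always make a sufficiently cheap and informative inquiry.

Free riding thus keeps private information flowing into actions. It is not obvious that this information can be recovered. An observer does not know which of her neighbors acted alone, or what the others saw, and all of them may share one unseen mistake. I show that recovery is nevertheless possible on every network with large neighborhoods. The results below assume two equally likely states, truth-seeking actions, and a positive probability of communities with at least two members.

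First, suppose that observation is exogenous, with neighborhoods drawn independently over time. In every symmetric equilibrium, observation reveals the state in the limit \emph{if and only if} the number of observed communities diverges in probability. In that case the limit probability of a mistake does not depend on the network, and is at most the expected ratio of the cost to the stake. If late communities observe exactly $n$ late predecessors, the long-run error of observation lies between two exponentially decreasing functions of $n$, uniformly over networks (Theorems 1 and 2).

Second, exact asymptotic learning is possible on every network with diverging neighborhoods. At a fixed cost, it occurs in some equilibrium if and only if the cost does not exceed an explicit threshold, and the threshold is positive exactly when beliefs are bounded. This reverses the usual roles of bounded and unbounded beliefs. If the cost instead vanishes slowly enough, asymptotic learning occurs in every symmetric equilibrium under either kind of beliefs (Theorem 3).

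Third, suppose that agents choose whom to observe, as in \cite{Song}, and that their capacity diverges. The same limit formula and the same cost threshold apply (Theorem 4). In all of these results, coordination motives may be arbitrarily weak.

Section 2 reviews related work and Section 3 sets out the model. Sections 4 and 5 treat exogenous and endogenous observation. Section 6 discusses pure strategies and free observation, and Section 7 concludes. The proofs are in the Appendix.

\section{Literature Review}

Since Bikhchandani, Hirshleifer and Welch \cite{BHW}, Banerjee \cite{Banerjee} and Smith and S{\o}rensen \cite{SS}, it has been understood that agents who act without observing others can break a herd. Sgroi \cite{Sgroi} and Peres et al.\ \cite{PRSS} study how many such agents are desirable. Acemoglu et al.\ \cite{ADLO} use them to give a sufficient condition for learning with bounded beliefs in stochastic networks, which Chen \cite{Chen} has recently corrected. Both versions require infinitely many agents to see the entire history with probability bounded away from zero. Theorem 1 below has no such requirement. Chen \cite{Chen} and Sugano \cite{Sugano} also construct special deterministic networks on which individuals with bounded beliefs learn. Drakopoulos, Ozdaglar and Tsitsiklis \cite{DOT} obtain learning from two observations by designed rules that are not individually optimal.

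The main tool for general networks is the improvement principle of Banerjee and Fudenberg \cite{BF} and Acemoglu et al.\ \cite{ADLO}: an agent can copy a neighbor and then use her own signal. The closest method to mine is the \emph{corrected imitation} of Zhao \cite{Zhao}. He removes the bias from an average of garbled actions, recovers the payoff of imitation, and then relies on unbounded beliefs for a strict improvement. I also average corrected actions. Here the noise is correlated with the state, so the correction itself reduces the error by a fixed factor, and the observer's signal is not needed.

The community model and the truth-seeking selection come from Song \cite{Song}, who restricts attention to pure strategies. In \cite{Song2} he shows that a cost of observation can help individuals learn, provided that some signals are strong enough to make observation not worth its price. Under bounded beliefs this proviso fails for all small costs. The mechanism here operates at every positive cost. The game within a community is the volunteer's dilemma of Diekmann \cite{Diekmann}, and the indifference between buying and not buying information recalls Grossman and Stiglitz \cite{GS}.

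\section{Model}

\subsection{Private Signal Structure}

The state $\theta\in\{0,1\}$ has a uniform prior. In period $t=1,2,\ldots$ a community of $Q^t$ agents moves. Sizes are i.i.d.\ and independent of the state. Their distribution $G$ has finite support with maximum $\bar Q$. Community $t$ knows its own size and the earlier sizes $q=(Q^1,\ldots,Q^{t-1})$.

The members share a signal $s^t\in(-1,1)$. Signals are independent given the state and the sizes. For size $Q$ the signal has a positive continuous density $f^Q_\theta$, and $f^Q_1/f^Q_0$ is strictly increasing. I call $x=(Q,s)$ the community's \emph{type}, write $f_\theta(x)=f_\theta^Q(s)$, and let $\int\cdot\,dx$ stand for $\sum_QG(Q)\int\cdot\,ds$. Define
\[
\mu(x)=\frac{f_1(x)}{f_0(x)+f_1(x)},\qquad m(x)=\min\{\mu(x),1-\mu(x)\},\qquad
\tau=\min_Q\int(f^Q_1-f^Q_0)^+ds .
\]
Here $\mu$ is the private belief, $m$ is the probability of a mistake when the signal is used alone, and $\tau>0$ measures informativeness. Minima and maxima over $Q$ refer to the support of $G$. Private beliefs are \emph{bounded} if $\inf_xm(x)>0$.

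\subsection{The Sequential Decision Process}

Each member chooses an action $a\in\{0,1\}$ and receives $u(\theta,a,n)$, where $n$ counts the members of her community who choose $a$. The function $u$ is nondecreasing in $n$, and $u(0,0,n)=u(1,1,n)>u(1,0,n)=u(0,1,n)$. A member's \emph{stake} in a unanimous decision is
\[
\Delta(Q)=u(1,1,Q)-u(1,0,Q)>0 .
\]
After learning $(q,x)$ and before acting, the members simultaneously decide whether to pay a cost $c>0$. There are two observation structures.

\paragraph{Exogenous observation.} A neighborhood $B^t\subset\{1,\ldots,t-1\}$ is drawn from a commonly known distribution. The draws are independent over time and independent of the state, sizes and signals. If at least one member pays, all members see $B^t$ and the actions of the communities in it. Otherwise they see neither. This is the exogenous structure of \cite{Song} with a cost attached; Section 6.2 returns to the costless case.

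\paragraph{Endogenous observation.} As in \cite{Song}, a member who pays also selects up to $K(t)$ earlier actions, without knowing the choices of her peers. All selected actions are shown to the whole community, and $B^t$ denotes the set of periods from which they come.

\medskip
In both structures, outsiders never see a community's signal, payments or neighborhood.

\subsection{Perfect Bayesian Equilibrium}

An equilibrium is a perfect Bayesian equilibrium in which members may randomize independently. Members have the same information, so their payment decisions tell one another nothing about the state.

\begin{defn}
An equilibrium is \textbf{truth-seeking} if all members of each community choose the state with the higher posterior probability, with ties resolved in favor of $1$. It is \textbf{symmetric} if members of the same community use the same strategy.
\end{defn}

Truth-seeking actions are mutual best responses, and Song \cite{Song} shows that they are risk dominant. Symmetry is natural when members have no assigned roles. It is also required by the selection theory of Harsanyi and Selten \cite{HS}, from which risk dominance comes. I write $a^t$ for the common action of community $t$.

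Symmetric truth-seeking equilibria exist. Given earlier strategies and $(q,x)$, the observation stage is a finite symmetric game whose payoffs are continuous in the signal. One can therefore select a symmetric equilibrium measurably, period by period.

\subsection{Learning}

Let $e_t(q)$ be the smallest probability of misguessing $\theta$, given $q$, from the observation on offer in period $t$ and without the signal. The observation on offer is $B^t$ with its actions in the exogenous case, and the best set of at most $K(t)$ actions in the endogenous case. The \emph{observation error} is $e_t=\EE[e_t(q)]$.

\begin{defn}
Observation is \textbf{truth-telling} if $e_t\to0$. \textbf{Asymptotic learning} occurs if $\PP(a^t=\theta)\to1$.
\end{defn}

Unlike the version in \cite{Song}, this definition of truth-telling does not condition on the observation being bought. The theorems also determine the probability of a correct action.

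\section{Results for Exogenous Observation}

\subsection{Two Conditions on Observation Structure}

\begin{defn}
The observation structure has \textbf{$n$ expanding observations} if, for every $T$, $\PP(|B^t\cap[T,t)|<n)\to0$. It has \textbf{infinite observations} if $|B^t|\to\infty$ in probability.
\end{defn}

The case $n=1$ is the condition of \cite{ADLO}. Infinite observations is equivalent to $n$ expanding observations for every $n$. It allows neighborhoods to grow arbitrarily slowly, and it allows a community to see nothing that its neighbors saw.

\subsection{The Amplification Principle}

The first theorem does not depend on why communities sometimes act alone. Call behavior \emph{regular} if actions are unanimous and are chosen as follows. With probability $\pi_t(q,x)$, independently of the state, of $B^t$ and of the rest of the past, community $t$ is \emph{self-reliant} and takes the action favored by its signal. Otherwise it takes the action favored by its signal and observation together. Every truth-seeking equilibrium is regular, with $\pi_t$ the probability that nobody pays. Let
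\begin{equation}\label{kappa}
\kappa_t=\min_q\ \min_{\theta\in\{0,1\}}\int\pi_t(q,x)\,\big(f_\theta(x)-f_{1-\theta}(x)\big)^+dx .
\end{equation}
This number is positive when self-reliance occurs at signals favoring each state.

\begin{thm}
Assume that observation is exogenous and behavior is regular.
\begin{enumerate}
\item[(a)] If there are $n$ expanding observations and $\kappa_t\ge\kappa>0$ for all large $t$, then
\[
\limsup_{t\to\infty}e_t\le\frac{4}{\tau\kappa}\exp\Big(-\frac{n\tau^2\kappa^2}{8}\Big).
\]
\item[(b)] If there are infinite observations, there is a positive sequence $\underline\kappa_t\to0$, depending only on $\tau$ and the observation structure, such that observation is truth-telling whenever $\kappa_t\ge\underline\kappa_t$ for all large $t$.
\end{enumerate}
\end{thm}

For intuition, let $\pi$ be constant and let the signal favor the true state with probability $\rho>\frac12$ in each state. Take a large set of predecessors, and suppose that a fraction $w$ of those who observed are wrong. This fraction is random and may equal one. The overall share of wrong actions is close to $\pi(1-\rho)+(1-\pi)w$.

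An observer can stretch the interval $[\pi(1-\rho),1-\pi(1-\rho)]$ linearly onto $[0,1]$, apply this map to the share of action $1$, and guess $1$ with the resulting probability. In either state she errs with probability close to
\[
\frac{1-\pi}{1-2\pi(1-\rho)}\,w .
\]
The factor is below one because $\rho>\frac12$. The expression is linear in $w$, so the correlation among her neighbors' mistakes is irrelevant. Her observation is therefore better than theirs by a fixed factor, up to sampling error, and this gain compounds over time. Making the rule flat near its two ends renders the sampling error exponentially small.

\subsection{Main Result}

Free riding supplies the self-reliance that Theorem 1 needs. For $v\ge0$, with $c/0=\infty$, define
\[
\Pi_Q(v)=\min\big\{1,(c/v)^{Q/(Q-1)}\big\}\ \text{ for }Q\ge2,\qquad \Pi_1(v)=\mathbf 1\{v<c\}.
\]
Let
\[
\pi^*(x)=\Pi_Q\big(\Delta(Q)m(x)\big),\qquad P^*(c)=\EE\big[m(x)\pi^*(x)\big].
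\]
Since $m\pi^*\le c/\Delta(Q)$, we have $P^*(c)\le c\,\EE[1/\Delta(Q)]$.

Let $r_t(q,x)$ be the probability of a mistake for a community that observes. The value of observation to each member is $v=\Delta(Q)(m(x)-r_t(q,x))$.

\begin{prop}
In every symmetric truth-seeking equilibrium under exogenous observation, $\pi_t(q,x)=\Pi_Q(v)$ unless $Q=1$ and $v=c$. In all cases $\pi_t(q,x)\ge\pi^*(x)$.
\end{prop}

\begin{thm}
Assume that observation is exogenous, $G(1)<1$ and $c>0$. Every symmetric truth-seeking equilibrium has the following properties.
\begin{enumerate}
\item[(a)] Observation is truth-telling if and only if there are infinite observations.
\item[(b)] $\PP(a^t\ne\theta)\ge P^*(c)$ for all $t$. With infinite observations, $\PP(a^t\ne\theta)\to P^*(c)$. If $c<\frac12\max_Q\Delta(Q)$, infinite observations are also necessary for this convergence.
\item[(c)] There are constants $C>0$ and $\lambda,\lambda'\in(0,1)$, independent of $n$ and of the observation structure, such that if there are $n$ expanding observations and $|B^t|\le n$ for all $t$, then
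\[
\tfrac12\lambda^n\le\liminf_{t\to\infty}e_t\le\limsup_{t\to\infty}e_t\le C(\lambda')^n .
\]
\end{enumerate}
\end{thm}

The restriction on $c$ in part (b) only excludes costs at which nobody ever pays. Part (c) says that $n$ observed actions are eventually worth a number of independent signals proportional to $n$, whatever the shape of the network.

The effect can be large. Suppose that communities are pairs, the stake is $1$, and private beliefs lie between $0.3$ and $0.7$. If truth-seeking communities see the entire history for free, the public odds of either state never exceed $(7/3)^2$, so each community errs with probability above $15\%$. If observation costs $0.01$, the limit probability of a mistake is $c^2\,\EE[1/m]<0.034\%$, on the complete network and on every other network with infinite observations.

Welfare has a simple form as well. A member who sometimes pays earns the payoff from paying. With infinite observations, her payoff therefore converges to $u(1,1,Q)-\min\{c,\Delta(Q)m(x)\}$. This is what she would obtain if she alone could reveal the true state to her community at price $c$.

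\subsection{Asymptotic Learning}

To remove the remaining mistakes, free riding must become rare without disappearing too quickly. Define
\[
c^*=\inf_x\Delta(Q)m(x).
\]
This threshold is positive if and only if private beliefs are bounded.

\begin{thm}
Assume that observation is exogenous with infinite observations, and that $G(1)<1$.
\begin{enumerate}
\item[(a)] At a fixed cost $c>0$, a truth-seeking equilibrium with asymptotic learning exists if and only if $c\le c^*$.
\item[(b)] There is a positive sequence $\underline c_t\to0$ with the following property. If the cost in period $t$ is $c_t\ge\underline c_t$ and $c_t\to0$, every symmetric truth-seeking equilibrium has asymptotic learning.
\end{enumerate}
\end{thm}

In part (a), one designated member is usually responsible for observing. On a slowly shrinking set of signals, the community plays the symmetric equilibrium instead. As in \cite{Song}, the shared signal coordinates the members. Here it determines who pays, and no community takes an action that it believes to be wrong.

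\section{Results on Endogenous Observation}

When members choose whom to observe, a second payer can add information. The observation stage is then no longer a volunteer's dilemma, and it may have many symmetric equilibria. Their long-run outcome is nonetheless the same.

\begin{thm}
Assume that observation is endogenous, $K(t)\to\infty$, $G(1)<1$ and $c>0$.
\begin{enumerate}
\item[(a)] In every symmetric truth-seeking equilibrium, observation is truth-telling and $\PP(a^t\ne\theta)\to P^*(c)$.
\item[(b)] A truth-seeking equilibrium with asymptotic learning exists if and only if $c\le c^*$.
\end{enumerate}
\end{thm}

Song \cite[Section 6.1]{Song} argues that, with truth-seeking actions, larger communities can bring herding back, because higher stakes make observation worthwhile at every signal. Theorem 4 shows that this does not happen in symmetric equilibria once mixing is allowed. Moreover, the region that concerns him, $c\le c^*$, is exactly the region in which asymptotic learning is attainable.

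The proof must overcome a new difficulty. Members might randomize over neighborhoods that are informative only in combination. Each member would then be indispensable, and all would pay. The amplification principle rules this out for large neighborhoods, because each of them is nearly as useful as the whole history. A counting argument rules it out for small ones.

\section{Discussion}

\subsection{The Role of Mixing}

Theorems 2 and 3 cannot be attributed to the cost alone.

\begin{prop}
Assume that observation is exogenous, $B^t=\{1,\ldots,t-1\}$, and private beliefs are bounded. There is $b>0$ such that, for every $c\in(0,c^*/2]$, every pure-strategy truth-seeking equilibrium has $\PP(a^t\ne\theta)\ge b$ for all $t$.
\end{prop}

For a given history of play, a community gains from naming one member to observe, since this avoids both duplication and failure to observe. If every community does so and the cost is small, late communities make far more mistakes than they would under free riding.

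\subsection{Free Observation}

Theorem 1 also applies to other sources of self-reliance.

\begin{cor}
Assume that observation is exogenous and free, with infinite observations. Private beliefs may be bounded.
\begin{enumerate}
\item[(a)] If $u(1,0,Q)\ge u(1,1,1)$ for some $Q$ in the support of $G$, some pure-strategy equilibrium, not necessarily truth-seeking, has asymptotic learning.
\item[(b)] Let $G(1)=1$. Suppose that agent $t$ sees nothing with probability $\pi_t$, independently of everything else and unobserved by others, and otherwise sees $B^t$. If $\pi_t\to0$ and $\pi_t\ge\underline\kappa_t/\tau$ for all large $t$, every equilibrium has asymptotic learning.
\end{enumerate}
\end{cor}

Part (a) is in the setting of Theorem 1 of \cite{Song}. It gives exact rather than approximate learning and does not assume complete observations. It does require neighborhoods to grow along all periods, whereas Song's condition concerns a subsequence. Part (b) is in the setting of \cite{ADLO}. Its rate condition cannot be replaced by $\sum_t\pi_t=\infty$ in general: Chen \cite[Theorem 2]{Chen} gives a counterexample with binary signals.

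\section{Conclusion}

Sharing costly observation creates a free-rider problem, and that problem sustains social learning. In symmetric truth-seeking equilibria with independent neighborhoods, whether observation reveals the truth depends only on whether neighborhoods grow. Neither unbounded beliefs nor strong coordination motives are needed.

The analysis uses two states and a signal shared within each community. I have not characterized the networks with bounded neighborhoods on which an asymmetric truth-seeking equilibrium attains asymptotic learning, nor the corresponding case of bounded capacity. These questions remain open.

\newpage
\appendix
\section*{APPENDIX}

Write $\bar f=(f_0+f_1)/2$ for the density of the type. Suppose that a guess based on past actions errs with probability $\alpha$ in state $0$ and $\beta$ in state $1$. A community of type $x$ that follows it errs with probability $(1-\mu)\alpha+\mu\beta$, which lies between $m(\alpha+\beta)$ and $\alpha+\beta$. Under exogenous observation, minimizing over guesses gives
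\begin{equation}\label{re}
2m(x)e_t(q)\le r_t(q,x)\le\min\{m(x),\,2e_t(q)\}.
\end{equation}

\begin{proof}[Proof of Theorem 1]
I begin with two lemmas. They assume only that community $t$ acts unanimously and is self-reliant with probability $\pi=\pi_t(q,x)$, independently of the state and the rest of the past. They thus hold for both observation structures. They also hold conditionally on the whole sequence of sizes, with $G$ replaced in period $t$ by the point mass at $Q^t$.

Given $q$, the probabilities in the two states that community $t$ is self-reliant and wrong are
\[
\ell_0=\int_{\mu\ge1/2}\pi f_0\,dx,\qquad \ell_1=\int_{\mu<1/2}\pi f_1\,dx .
\]
Their sum $\ell=\int\pi\min\{f_0,f_1\}\,dx$ is at most $1-\tau$. Define the corrected action and its loss by
\[
X_t=\frac{a^t-\ell_0}{1-\ell},\qquad L_t=\frac{\mathbf 1\{a^t\ne\theta\}-\ell_\theta}{1-\ell}.
\]
Then $L_t=X_t$ in state $0$ and $L_t=1-X_t$ in state $1$. Any later community that sees $a^t$ can compute $X_t$. Let $\mathcal F_t$ be generated by $\theta$ and everything realized before period $t$, and let $W_t(q)$ be the probability, given $q$, that community $t$ is wrong and not self-reliant.

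\begin{lem}
Given $\mathcal F_t$, the loss $L_t$ lies in an interval of length at most $1/\tau$ and has a nonnegative mean. Also, $\EE[L_t\mid q]=W_t(q)/(1-\ell)$. For $\alpha,\beta\ge0$, put $\psi=\frac12[\alpha(f_0-f_1)^++\beta(f_1-f_0)^+]$. Then
\begin{equation}\label{id}
\int(1-\pi)\frac{\alpha f_0+\beta f_1}{2}\,dx=(1-\ell)\frac{\alpha+\beta}{2}-\int\pi\psi\,dx,
\qquad
\int\pi\psi\,dx\ge\kappa_t\frac{\alpha+\beta}{2}.
\end{equation}
\end{lem}

\begin{proof}
The two possible values of $L_t$ differ by $1/(1-\ell)\le1/\tau$. Given $\mathcal F_t$, the probability of being self-reliant and wrong is exactly $\ell_\theta$. Hence $(1-\ell)\EE[L_t\mid\mathcal F_t]$ is the conditional probability of being wrong and not self-reliant, which proves both claims about means. Finally, $f_\theta=\min\{f_0,f_1\}+(f_\theta-f_{1-\theta})^+$ implies
\[
\int(1-\pi)f_\theta\,dx=1-\ell-\int\pi(f_\theta-f_{1-\theta})^+dx .
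\]
Together with \eqref{kappa}, this gives \eqref{id}.
\end{proof}

\begin{lem}
For every fixed set $J$ of $n$ periods and every $\gamma\in(0,\frac14]$, some guess based on the sizes and $(a^i)_{i\in J}$ errs with probability at most
\[
\frac{1}{1-2\gamma}\Big(\frac1n\sum_{i\in J}\EE L_i+\frac1\tau e^{-2n\tau^2\gamma^2}\Big).
\]
\end{lem}

\begin{proof}
Let bars denote averages over $J$. Guess $1$ with probability $(\bar X-\gamma)/(1-2\gamma)$, truncated to $[0,1]$. In either state, the conditional probability of a mistake is at most $(\bar L-\gamma)^+/(1-2\gamma)$.

Write $L_i=w_i+M_i$ with $w_i=\EE[L_i\mid\mathcal F_i]$. Since $w_i\ge0$,
\[
(\bar L-\gamma)^+\le\bar w+(\bar M-\gamma)^+ .
\]
In chronological order, the $M_i$ are martingale differences with conditional ranges of length at most $1/\tau$. The Azuma--Hoeffding inequality gives $\PP(\bar M>\gamma)\le e^{-2n\tau^2\gamma^2}$. As $\bar M\le1/\tau$ and $\EE w_i=\EE L_i$, the bound follows.
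\end{proof}

Now let observation be exogenous and behavior regular. Fix $t$ and $q$, and let $\alpha,\beta$ be the errors of the best guess from the neighborhood, so that $(\alpha+\beta)/2=e_t(q)$. A community that is not self-reliant does at least as well as this guess. By \eqref{id},
\[
W_t(q)\le\int(1-\pi)\frac{\alpha f_0+\beta f_1}{2}\,dx\le(1-\ell-\kappa_t)\,e_t(q).
\]
Lemma 1 then gives $\EE L_t\le(1-\kappa_t)e_t$.

Suppose that $\kappa_i\ge\kappa$ for $T\le i<t$, where $\kappa\in(0,1]$. The neighborhood $B^t$ is independent of the state and the past. We may therefore condition on it and apply Lemma 2 to any $n$ of its members in $[T,t)$. Take $\gamma=\kappa/4$ and use $(1-\kappa)/(1-\kappa/2)\le1-\kappa/2$. With $\delta(n,\kappa)=(2/\tau)e^{-n\tau^2\kappa^2/8}$, we obtain
\begin{equation}\label{rec}
e_t\le\Big(1-\frac\kappa2\Big)\max_{T\le i<t}e_i+\delta(n,\kappa)+\PP\big(|B^t\cap[T,t)|<n\big).
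\end{equation}

\emph{Part (a).} Let $t\to\infty$ and then $T\to\infty$ in \eqref{rec}. This gives $\limsup e_t\le(1-\kappa/2)\limsup e_t+\delta(n,\kappa)$, which is the stated bound.

\emph{Part (b).} Fix an integer $j\ge1$ and put $\kappa=1/j$. Choose $n$ with $\delta(n,\kappa)\le\kappa^2/8$. Choose $j=T_0<T_1<\cdots$ so that $\PP(|B^t\cap[T_k,t)|<n)\le\kappa^2/8$ for all $t\ge T_{k+1}$. If $\kappa_i\ge\kappa$ for $j\le i<t$, induction on $k$ in \eqref{rec} gives
\[
e_i\le(1-\kappa/2)^k+\kappa/2\qquad\text{for }T_k\le i\le t .
\]
Taking $k$ large, we find a date $S_j$, depending only on $\tau$ and the observation structure, such that
\begin{equation}\label{unif}
t\ge S_j\ \text{ and }\ \kappa_i\ge1/j\text{ for all }j\le i<t\quad\Longrightarrow\quad e_t\le1/j .
\end{equation}
Make the $S_j$ strictly increasing. Set $\underline\kappa_t=1/j$ for $S_j\le t<S_{j+1}$, and $\underline\kappa_t=1$ for $t<S_1$. If $\kappa_i\ge\underline\kappa_i$ for all $i\ge i_0$, then \eqref{unif} applies whenever $j\ge i_0$ and $S_j\le t<S_{j+1}$. Hence $e_t\to0$.
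\end{proof}

\begin{proof}[Proof of Proposition 1]
Let $Q\ge2$ and let each member pay with probability $p$. The net gain from paying is $(1-p)^{Q-1}v-c$. If $v\le c$, the only symmetric equilibrium is $p=0$. If $v>c$, neither $p=0$ nor $p=1$ is an equilibrium, so $(1-p)^{Q-1}=c/v$. In both cases $(1-p)^Q=\Pi_Q(v)$. A single agent pays if $v>c$ and does not pay if $v<c$. The last claim follows from $v\le\Delta(Q)m(x)$.
\end{proof}

\begin{proof}[Proof of Theorem 2]
\emph{Parts (a) and (c).} We have $\pi_t\ge\pi^*$, and $\pi^*(x)>0$ whenever $Q\ge2$. Hence $\kappa_t\ge\kappa^*>0$, where $\kappa^*$ is \eqref{kappa} evaluated at $\pi^*$. Theorem 1(a) gives the upper bound in (c). With infinite observations it applies for every $n$, so $e_t\to0$.

For the lower bound, define
\[
\lambda(Q)=\int_{\{s:\,\mu(Q,s)\ge1/2\}}\pi^*(Q,s)f_0^Q(s)\,ds,\qquad\lambda=\EE[\lambda(Q)]\in(0,1).
\]
Given the sizes, either state and any past, community $i$ chooses $1$ with probability at least $\lambda(Q^i)$. Given the sizes and $B^t$, all actions in $B^t$ therefore equal $1$ with probability at least $\prod_{i\in B^t}\lambda(Q^i)$ in each state. Whatever is guessed on this event is wrong in one state. Since sizes are independent of one another and of $B^t$,
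\[
e_t\ge\tfrac12\,\EE\big[\lambda^{|B^t|}\big].
\]
This proves the lower bound in (c) and necessity in (a).

\emph{Part (b).} The probability of a mistake is $\EE[\pi_tm+(1-\pi_t)r_t]$. Use $\pi_t\ge\pi^*$, the bounds \eqref{re}, and the independence of $q$ and $x$:
\[
\PP(a^t\ne\theta)\ge\EE[\pi^*m+(1-\pi^*)r_t]\ge P^*(c)+2e_t\,\EE[(1-\pi^*)m].
\]
For every size, $m$ is continuous and equals $\frac12$ at one signal. The last expectation is thus positive if $c<\frac12\max_Q\Delta(Q)$. In that case convergence to $P^*(c)$ forces $e_t\to0$, and hence infinite observations.

Conversely, infinite observations give $e_t\to0$, so $r_t\to0$ in probability by \eqref{re}. The types with $\Delta(Q)m(x)=c$ have measure zero. Proposition 1 then gives $\pi_t\to\pi^*$ in probability, and bounded convergence completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem 3]
\emph{Part (a).} If $c>c^*$, the types with $\Delta(Q)m(x)<c$ have positive measure. No observation is worth more than $\Delta(Q)m(x)$, so nobody pays at these types. The probability of a mistake is therefore bounded away from zero.

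Let $c\le c^*$. The private belief is strictly monotone on an open interval, so the infimum defining $c^*$ is not attained. Thus $\Delta(Q)m(x)>c$ for every $x$. For each $\eta\in(0,1]$,
\[
\kappa(\eta)=\min_\theta\int_{|s|>1-\eta}\pi^*(f_\theta-f_{1-\theta})^+dx>0 .
\]
Choose $\eta_t\to0$ so slowly that $\kappa(\eta_t)\ge\underline\kappa_t$ for all large $t$.

Let all actions be truth-seeking. If $|s^t|>1-\eta_t$, the members play a symmetric equilibrium of the observation stage. Otherwise member $1$ pays exactly when $v>c$, and nobody else pays. This defines an equilibrium period by period. The proof of Proposition 1 gives $\kappa_t\ge\kappa(\eta_t)$, so $e_t\to0$ by Theorem 1(b). By \eqref{re},
\[
\PP(a^t\ne\theta)\le\PP(|s^t|>1-\eta_t)+\PP\big(\Delta(Q)(m(x)-2e_t(q))\le c\big)+2e_t\longrightarrow0 .
\]

\emph{Part (b).} The number $\kappa^*$ in the proof of Theorem 2 is a positive nondecreasing function $\kappa^*(c)$ of the cost. Choose $\underline c_t\to0$ with $\kappa^*(\underline c_t)\ge\underline\kappa_t$ for all large $t$. If $c_t\ge\underline c_t$, Proposition 1 and Theorem 1(b) give $e_t\to0$. Each member earns at least her payoff from paying, so
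\[
\PP(a^t\ne\theta)\le2e_t+\frac{c_t}{\min_Q\Delta(Q)}\longrightarrow0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem 4]
Consider any truth-seeking equilibrium, and condition on the whole sequence of sizes. Later sizes are independent of earlier play, so this does not alter any community's decision problem.

Let $R(\mu)$ be the smallest probability of a mistake for someone with prior $\mu$ who sees the infinite sequence of actions. For a finite set $B$ of periods, write $R(\mu)+z(B,\mu)$ for the corresponding probability when she sees only the actions in $B$. The \emph{excess error} $z$ is nonnegative and weakly decreases as $B$ grows. By martingale convergence, $z(\{1,\ldots,k\},\mu)\to0$. The convergence is uniform in $\mu$ because minimal error probabilities are $1$-Lipschitz in $\mu$. Hence
\[
\epsilon_t=\sup_\mu z\big(\{1,\ldots,\min\{K(t),t-1\}\},\mu\big)\longrightarrow0 .
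\]
A member who pays could select this initial segment. At each type, and for each member who pays with positive probability, optimality thus gives the first inequality below. Summing over members gives the second:
\begin{equation}\label{opt}
\EE[z(B^t,\mu)\mid\text{she pays}]\le\epsilon_t,\qquad
\EE[z(B^t,\mu)\mathbf 1\{\text{someone pays}\}]\le\bar Q\epsilon_t .
\end{equation}
These expectations are over the members' randomizations, and $\mu=\mu(x)$.

\begin{lem}
Let $Q_0\ge2$ be in the support of $G$. Let $S_0$ be a set of signals containing an interval on which $\mu(Q_0,s)<\frac12$ and an interval on which $\mu(Q_0,s)>\frac12$. Suppose that in all late periods, types $(Q_0,s)$ with $s\in S_0$ play symmetrically. For such a type, if members pay with positive probability, let $\nu$ be the distribution of a payer's neighborhood. Then, for almost every sequence of sizes, $R\equiv0$, and $\EE_{B\sim\nu}[z(B,\mu)]\le\zeta_t$ for a sequence $\zeta_t\to0$ that does not depend on $s$.
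\end{lem}

\begin{proof}
Fix a sequence in which $Q_0$ occurs infinitely often. Let $\alpha,\beta$ be the errors of the best guess from the infinite sequence of actions under the uniform prior, and put $d=(\alpha+\beta)/2=R(\frac12)$.

\emph{Step 1: amplification.} Let $g=\frac12(\alpha f_0+\beta f_1)-R(\mu)\bar f$, and let $\psi$ be as in Lemma 1. Clearly $g\ge0$. Any other guess has errors with $\alpha'+\beta'\ge\alpha+\beta$, and therefore
\[
\alpha'f_0+\beta'f_1\ge(\alpha+\beta)\min\{f_0,f_1\}=\alpha f_0+\beta f_1-2\psi .
\]
Thus $g\le\psi$. With integrals taken over signals at size $Q^t$, \eqref{opt} and \eqref{id} yield
\[
W_t\le\int(1-\pi_t)R(\mu)\bar f+\bar Q\epsilon_t=(1-\ell)d-\int\big[\pi_t\psi+(1-\pi_t)g\big]+\bar Q\epsilon_t .
\]
By Lemma 1, with $\kappa_t$ computed at the given sizes,
\begin{equation}\label{end}
\EE L_t\le d-\max\Big\{\kappa_td,\ \int g\Big\}+\frac{\bar Q\epsilon_t}{\tau}.
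\end{equation}

No guess based on actions errs with probability below $d$. Lemma 2, with $\gamma$ small and $n$ large, therefore excludes any infinite set of periods on which $\EE L_t$ stays a fixed amount below $d$. Together with \eqref{end}, this shows that
\[
\EE L_t\to d,\qquad\kappa_td\to0,\qquad g\equiv0\ \text{ at size }Q_0,
\]
where the last conclusion uses the continuity of $g$.

\emph{Step 2: large neighborhoods.} Fix $\epsilon>0$. Since $\EE L_t\to d$, the average of $\EE L_i$ over a set $B$ tends to $d$ as $|B|\to\infty$, uniformly in $B$. By Lemma 2 there is $b$ such that every $B$ with $|B|>b$ supports a guess with error at most $d+\epsilon$ under the uniform prior.

The range $I$ of $\mu(Q_0,\cdot)$ is an interval containing $[\frac12-\eta,\frac12+\eta]$ for some $\eta\in(0,\frac12)$. Because $g\equiv0$, the function $R$ is affine on $I$. The error of the above guess at prior $\mu$, minus $R(\mu)$, is then affine and nonnegative on $I$, and is at most $\epsilon$ at $\frac12$. Its slope is at most $\epsilon/\eta$ in absolute value. Hence
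\begin{equation}\label{large}
z(B,\mu)\le\epsilon+\frac{\epsilon}{2\eta}\le\frac\epsilon\eta\qquad\text{for }|B|>b,\ \mu\in I .
\end{equation}

\emph{Step 3: small neighborhoods.} This step counts agreements between two histories, in the spirit of lower bounds on share size in secret sharing (see \cite{BGK}). Fix a type as in the lemma and suppress $\mu$. Let $P_\theta$ be the law of the action sequence $h$ in state $\theta$. Let $D^+$ and $D^-$ be the positive and negative parts of the signed measure $D=\mu P_1-(1-\mu)P_0$; each has mass at most one.

The smallest error from seeing $h_B$ is $\frac12(1-\sum_y|D(h_B=y)|)$, and $R(\mu)=\frac12(1-\|D\|)$, where $\|D\|$ is the total mass of $D^++D^-$. Subtracting,
\[
z(B)=\sum_{y\in\{0,1\}^B}\min\{D^+(h_B=y),\,D^-(h_B=y)\}.
\]
Let $\Gamma=D^+\otimes D^-$ and
\[
\chi(B)=\Gamma\{(h,h'):h_B=h'_B\}=\sum_yD^+(h_B=y)\,D^-(h_B=y).
\]
A product of two numbers in $[0,1]$ lies between the square of their minimum and their minimum. With the Cauchy--Schwarz inequality, this gives
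\[
2^{-|B|}z(B)^2\le\chi(B)\le z(B).
\]

Let $B_1,\ldots,B_{Q_0}$ be independent draws from $\nu$, and let $A(h,h')=\nu\{B:h_B=h'_B\}$. Making all the other members pay can only reduce the excess error in the first inequality of \eqref{opt}. Therefore
\[
\epsilon_t\ge\EE\,\chi(B_1\cup\cdots\cup B_{Q_0})=\int A^{Q_0}d\Gamma\ge\Big(\int A\,d\Gamma\Big)^{Q_0}=\big(\EE\,\chi(B_1)\big)^{Q_0},
\]
where the second inequality is H\"older's and uses that $\Gamma$ has mass at most one. Combining this with \eqref{large},
\[
\EE\,z(B_1)\le\frac\epsilon\eta+\big(2^b\epsilon_t^{1/Q_0}\big)^{1/2}.
\]
Letting $t\to\infty$ and then $\epsilon\to0$ gives the sequence $\zeta_t$.

\emph{Step 4: free riding.} Suppose that each member pays with probability $p>0$. A member can reduce the probability of a mistake by no more than the excess error left by her peers. This is at most $m$ if none of them pays, and at most $\zeta_t$ in expectation otherwise. Hence
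\begin{equation}\label{ride}
c\le\Delta(Q_0)\big[(1-p)^{Q_0-1}m+\zeta_t\big].
\end{equation}
Since $m\le\frac12$ and $\zeta_t\to0$, this implies $(1-p)^{Q_0-1}\ge c/\Delta(Q_0)$ in late periods. If instead $p=0$, then $\pi_t=1$. In both cases $\pi_t\ge\min\{1,(c/\Delta(Q_0))^2\}$ on $S_0$. So $\kappa_t$ is bounded away from zero along late periods of size $Q_0$. As $\kappa_td\to0$, we conclude that $d=0$. Then $\alpha=\beta=0$ and $R\equiv0$.
\end{proof}

\emph{Part (a).} Apply Lemma 3 to each size $Q\ge2$ in the support, with $S_0=(-1,1)$. For almost every sequence of sizes, $R\equiv0$ and $e_t(q)\le\epsilon_t\to0$. By bounded convergence, observation is truth-telling.

Fix a type with $Q\ge2$. If $p>0$, then \eqref{ride} holds. If $p<1$, paying for the initial segment cannot be strictly profitable, so
\[
c\ge\Delta(Q)(1-p)^{Q-1}(m-\epsilon_t).
\]
These inequalities give $(1-p)^{Q-1}\to\min\{1,c/(\Delta(Q)m)\}$ along periods of size $Q$, that is, $\pi_t\to\pi^*$. A single agent pays if $\Delta(1)(m-\epsilon_t)>c$ and does not pay if $\Delta(1)m<c$, so the same limit holds at almost every signal when $Q=1$. By \eqref{opt}, the probability of a mistake at type $x$ lies between $\pi_tm$ and $\pi_tm+\bar Q\epsilon_t$. Bounded convergence over signals and sizes gives $\PP(a^t\ne\theta)\to P^*(c)$.

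\emph{Part (b).} Necessity follows as in Theorem 3. Let $c\le c^*$, so that $\Delta(Q)m(x)>c$ for every $x$. The observation stage has the exact potential
\[
-\Delta(Q)\times(\text{probability of a mistake})-c\times(\text{number of payers}).
\]
A maximizer of the potential is a pure equilibrium of that stage. If nobody pays at a maximizer, comparison with one member buying the initial segment gives
\begin{equation}\label{pot}
\Delta(Q)m\le\Delta(Q)(R(\mu)+\epsilon_t)+c .
\end{equation}

Fix $Q_0\ge2$ in the support and divide time into phases $j=1,2,\ldots$. In phase $j$, types $(Q_0,s)$ with $|s|>1-1/j$ play a symmetric equilibrium, and all other types play a maximizer of the potential. Let $d_k$ be the error of the best guess from the first $k$ actions, averaged over sizes. It is nonincreasing in $k$ and depends only on the strategies of the first $k$ communities. If phase $j$ lasted forever, Lemma 3 would give $d_k\to0$. End the phase at its first date $k$ with $d_k\le1/j$.

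This defines a truth-seeking equilibrium with $d_k\to0$, so $R\equiv0$ for almost every sequence of sizes. Each fixed type eventually plays a maximizer of the potential, and \eqref{pot} eventually fails for it. From then on somebody pays, and by \eqref{opt} the type errs with probability at most $\epsilon_t$. Bounded convergence gives asymptotic learning.
\end{proof}

\begin{proof}[Proof of Proposition 2]
Choose $\Lambda$ with $1/\Lambda\le f_1/f_0\le\Lambda$, so that $m\ge m_0=1/(1+\Lambda)$. Condition on the sizes. Then $e_t(q)$ is nonincreasing in $t$. Since $a^t$ reveals no more than the history and $s^t$, \eqref{re} gives $e_{t+1}(q)\ge2m_0e_t(q)$.

Suppose that $e_t(q)<m_0/4$ at some date, and let $T$ be the first such date. Then $T\ge2$ and $e_T(q)\ge m_0^2/2$. For $t\ge T$, \eqref{re} gives $v>\Delta(Q)m/2\ge c$, so in a pure equilibrium somebody pays at every signal.

From $T$ on, the public odds of the more likely state stay fixed if they exceed $\Lambda$, and otherwise move to at most $\Lambda^2$. The public probability $y_t$ of the less likely state thus satisfies
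\[
y_t\ge\min\Big\{y_T,\frac1{1+\Lambda^2}\Big\}\ge\frac{y_T}{\Lambda^2}.
\]
As $e_t(q)$ is the mean of $y_t$, we obtain $e_t(q)\ge m_0^2/(2\Lambda^2)$ for all $t$. This bound also holds if there is no such $T$. Finally, $a^t$ is one possible guess from the first $t$ actions, so $\PP(a^t\ne\theta)\ge e_{t+1}\ge m_0^2/(2\Lambda^2)$.
\end{proof}

\begin{proof}[Proof of Corollary 1]
\emph{Part (a).} At the stated size, conforming yields at least $u(1,0,Q)$ and deviating yields at most $u(1,1,1)$. Any unanimous action is thus a mutual best response. Let communities of this size follow their signal when $|s^t|>1-\eta_t$, and let all other actions be truth-seeking. This behavior is regular and is an equilibrium. If $\eta_t\to0$ slowly enough, $\kappa_t\ge\underline\kappa_t$ for all large $t$. Theorem 1(b) then gives $\PP(a^t\ne\theta)\le\PP(|s^t|>1-\eta_t)+2e_t\to0$.

\emph{Part (b).} Ties have probability zero, so every equilibrium is regular, with $\kappa_t=\tau\pi_t$. Theorem 1(b) gives $\PP(a^t\ne\theta)\le\pi_t+2e_t\to0$.
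\end{proof}

\end{document}
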